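# Exact Learning of DNF Formulas of Bounded Sensitive Width

Claude

*Autonomous unpublished manuscript*

## Abstract

*At any assignment falsifying a read-twice DNF formula, each term contains at most one biform literal that is false and whose flip would satisfy the formula. We show that this property alone suffices for learning. If "one" is replaced by k, a formula with m terms over n variables can be exactly learned from membership and equivalence queries in time $m^2n^{O(k)}$, however often its variables occur. One short algorithm thus learns read-twice DNF, monotone DNF, kDNF, and several larger classes. It also yields a dichotomy: a class of literal-sharing patterns closed under induced subgraphs and disjoint unions is learnable if it omits some subdivided star, and otherwise is as hard as general DNF. The hypotheses are built from linear systems over GF(2). Unless P = NP, DNF hypotheses do not suffice even for k = 1.*

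## 1 Introduction

### The Problem

Aizenstein and Pitt [2] showed that DNF formulas in which each variable appears at most twice are exactly learnable in polynomial time. Allowing three appearances makes the problem as hard as learning general DNF [7]. Yet monotone DNF [5] and $k$DNF [18] are learnable with no bound on appearances. In this paper we ask which property of read-twice formulas a learner actually needs, and which kinds of repetition can be allowed without losing it.

The answer uses two notions from [2], biform literals and sensitive sets. A literal is *biform* in a formula $f$ if both it and its negation occur in $f$. Given an assignment $c$ with $f(c)=0$, call a literal *critical* at $c$ if it is false in $c$ and making it true satisfies $f$. The *sensitive width* of $f$ is the largest number of biform literals of one term that are critical at one such assignment. A read-twice formula has sensitive width at most 1. Indeed, a biform literal $y$ lies in only one term, and if $y$ is critical then the rest of that term must be true.

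We use the protocol of Angluin [5]. A *membership query* returns the value of the target $f$ at a chosen assignment. An *equivalence query* presents a hypothesis $H$. The answer is "yes", which ends the run, or a *counterexample* on which $H$ and $f$ differ. A counterexample is positive or negative according to the value of $f$. Unless stated otherwise, hypotheses may have any representation that can be evaluated in polynomial time. All algorithms are deterministic.

**Theorem 1** *Let $k\ge 1$, and let $f$ be a DNF formula with $m\geq 1$ terms over $n$ variables and sensitive width at most $k$. Then learn-dnf (Figure 1) finds a hypothesis equivalent to $f$ in $O(m^2n^{4k})$ time, with $O(mn^{k+2})$ membership queries and $O(mn^k)$ equivalence queries.*

### Why sensitive width?

Several quite different restrictions bound the sensitive width. Call a literal *repeated* if it occurs, with the same sign, in at least two terms.

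**Corollary 1** *For each fixed $k\ge1$, the DNF formulas satisfying any one of the following conditions are exactly learnable in polynomial time.*

1. *Each term has at most $k$ literals that are both biform and repeated.*
2. *Each term shares biform literals with at most $k$ other terms.*
3. *The formula is obtained from a monotone $k$DNF by substituting, for its variables, monomials of any length no two of which have a literal in common.*
4. *Each negative assignment has at most $k$ positive neighbors in the Boolean cube.*

The first class already contains read-twice DNF, monotone DNF and $k$DNF. For a further example, partition the variables into unknown groups. Take one term per group saying that the whole group is 0, and add any set of terms of the form $x\wedge x'$. Such formulas have long terms and unboundedly many reads, and they satisfy condition 1 with $k=2$. They include the negation of the usual Boolean encoding of any binary constraint satisfaction problem.

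Sensitive width also identifies which patterns of repetition make learning hard. The *sharing graph* of $f$ is the bipartite containment graph between the terms of $f$ and the literals that are both biform and repeated. Its two sides are always kept distinguished. The *$j$-spider* has terms $t,u_1,\dots,u_j$ and literals $y_1,\dots,y_j$, with $y_i$ adjacent to exactly $t$ and $u_i$. The 0-spider is a single term.

**Theorem 2** *Let $\mathcal G$ be a class of bipartite graphs closed under induced subgraphs and disjoint unions. Let $\mathrm{DNF}(\mathcal G)$ be the class of DNF formulas whose sharing graph is in $\mathcal G$.*

1. *If $\mathcal G$ omits some spider, then $\mathrm{DNF}(\mathcal G)$ is exactly learnable in polynomial time.*
2. *Otherwise, a polynomial-time exact learning algorithm for $\mathrm{DNF}(\mathcal G)$ yields one for all DNF formulas.*

The second case is believed to be intractable. General DNF is hard to learn from random examples if local pseudorandom generators of polynomial stretch exist [11], and secure signatures can be used to make membership queries useless [7].

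The algorithm of [2] reconstructs terms and proposes DNF formulas. Ours does neither, and at this level of generality the change of hypotheses is necessary.

**Theorem 3** *Unless P = NP, DNF formulas of sensitive width at most 1 are not exactly learnable in polynomial time by an algorithm whose hypotheses are DNF formulas.*

### Related work

Hancock [14] gave a PAC algorithm with membership queries for read-twice DNF, and Pillaipakkamnatt and Raghavan [17] strengthened [2] to proper exact learning. Other classes learnable in polynomial time include Horn sentences [6], read-$k$-satisfy-$j$ DNF [1], disjoint DNF [8], functions with both a small DNF and a small CNF [10], and formulas with few terms [4, 9]. To our knowledge, none of the four classes in Corollary 1 was known to be learnable for general fixed $k$.

The closest algorithm is Bshouty's [10]. From it we take the plan of opening a new component for each positive counterexample and walking negative counterexamples towards it. Bounding mistakes by the dimension of a vector space goes back to Fischer and Simon [13] and to Helmbold, Sloan and Warmuth [15], and our components are a form of span program [16]. What is new is that the endpoints of these walks satisfy low-degree equations, so that exponentially many of them can be summarized by a small basis.

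The hardness half of Theorem 2 adapts the standard reduction to read-thrice formulas (see [2, 7]). Theorem 3 uses the graph product method that Alekhnovich et al. [3] and Feldman [12] applied to unrestricted DNF, with an encoding that keeps the sensitive width at 1.

Theorem 1 does not subsume the results on Horn sentences or disjoint DNF. Those classes are defined through the signs of literals, which the sharing graph does not record. We prove no lower bound on the exponent in Theorem 1; see [19] for a conditional bound on learning $k$DNF from random examples. We also leave open whether DNF hypotheses suffice in case 1 of Theorem 2.

## 2 Definitions and Properties

We regard a formula as a set of terms, and a term as a set of literals with no complementary pair. Write $\mathit{lits}(f)$ for the union of the terms of $f$. We identify an assignment with the set of $n$ literals that it makes true, so $a$ satisfies $t$ exactly when $t\subseteq a$.

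The assignments $a_{y\leftarrow1}$ and $a_{y\leftarrow0}$ are obtained from $a$ by making the literal $y$ true and false, respectively. For $R\subseteq a$, the assignment $a_{R\leftarrow0}$ is obtained by making every literal of $R$ false.

**Definition 1** *If $f(c)=0$, the set of literals critical at $c$ is*
$$C(c)=\{y\notin c: f(c_{y\leftarrow1})=1\}.$$
*The formula $f$ has sensitive width at most $k$ if $t\cap C(c)$ contains at most $k$ biform literals whenever $t\in f$ and $f(c)=0$.*

Thus $C(c)$ consists of the negations of the sensitive set $S(c)$ of [2]. The next two properties follow directly from the definitions; the first is essentially Property 2 of [2].

**Property 1** *If $f(c)=0$, then $y\in C(c)$ if and only if $u-c=\{y\}$ for some $u\in f$. In particular, $C(c)\subseteq \mathit{lits}(f)$.*

**Property 2** *If $R\subseteq p$ and $f(p_{R\leftarrow0})=0$, then $R$ meets every term of $f$ satisfied by $p$.*

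**Property 3** *If $k\ge1$ and the sharing graph of $f$ has no induced $(k+1)$-spider, then $f$ has sensitive width at most $k$.*

**Proof:** Suppose that $y_1,\dots,y_{k+1}$ are distinct biform literals in $t\cap C(c)$. Choose terms $u_i$ with $u_i-c=\{y_i\}$. All the $y_j$ are false in $c$, so $u_i$ contains no $y_j$ with $j\ne i$. Since $k+1\ge2$, the terms $t,u_1,\dots,u_{k+1}$ are distinct. Hence each $y_i$ is repeated, and these terms and literals induce a $(k+1)$-spider. □

We now define the components of our hypotheses. The integer $k\geq1$ is fixed throughout.

**Definition 2** *Let $\mathcal R$ be a list of sets of literals. A* witness *for an assignment $a$ is a family $\mathcal A$ of nonempty subsets of $a$, each of size at most $k$, such that every $Q\in\mathcal R$ has an odd number of subsets in $\mathcal A$. Let $h_{\mathcal R}(a)=1$ if $a$ has a witness, and $h_{\mathcal R}(a)=0$ otherwise.*

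If $\mathcal R$ is empty then $h_{\mathcal R}$ is identically 1. Put
$$D=\sum_{i=0}^k\binom ni\le n^k+1.$$
Evaluating $h_{\mathcal R}(a)$ amounts to solving $|\mathcal R|$ linear equations over GF(2) in $D-1$ unknowns, one for each possible member of $\mathcal A$.

**Property 4** *Appending a set to $\mathcal R$ never changes a value of $h_{\mathcal R}$ from 0 to 1.*

**Property 5** *If $\bar y$ lies in no set of $\mathcal R$, then $h_{\mathcal R}(a_{y\leftarrow0})\le h_{\mathcal R}(a)$.*

**Property 6** *If $1\le|Q\cap t|\le k$ for every $Q\in\mathcal R$, then $h_{\mathcal R}(a)=1$ for every $a$ satisfying $t$.*

**Proof:** Property 4 holds because a witness for the longer list is a witness for the shorter one.

For Property 5, take a witness for $a_{y\leftarrow0}$ and delete its members that contain $\bar y$. These are subsets of no $Q\in\mathcal R$, so what remains is a witness for $a$.

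For Property 6, let $\mathcal A$ consist of all nonempty subsets of $t$ of size at most $k$. Exactly $2^{|Q\cap t|}-1$ of them are subsets of $Q$, and this number is odd. □

## 3 Intuition behind the algorithm

Suppose first that every literal is biform and $k=1$. A positive counterexample $p$ satisfies some unknown term $t$. We want a component of the hypothesis that accepts everything satisfying $t$ and that eventually accepts no negative assignment.

Given a negative assignment $v$, move it towards $p$ one bit at a time for as long as it can be kept negative. Let $R$ be the set of literals of $p$ that are still false at the end. By Property 2, $R$ meets $t$, so we could require some literal of $R$ to be true.

Collecting such clauses can take exponentially long. Consider the read-twice formula
$$\bigvee_{i=1}^{s}\,(x_ix_i'\vee\bar x_i\bar x_i'),$$
with $p$ the all-ones assignment. Each of the $2^s$ ways to choose one variable from every pair gives a possible $R$.

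However, every literal of $R$ is critical at the end of the walk, so $R$ meets $t$ in *exactly* one literal. This is a linear equation in the indicator vector of $t$. We accept $a$ if the equations collected so far have a solution modulo 2 supported on $a$. A negative counterexample $v$ yields a set $R$ disjoint from $v$, and hence an equation independent of the earlier ones. After $O(n)$ such counterexamples the component makes no more mistakes on negative assignments, although $t$ may still be unknown. For general $k$, Property 6 supplies equations of degree $k$.

### Extension to arbitrary literals

If some literals are not biform, then $R\cap t$ can be large. The learner also does not know which literals are biform. It therefore keeps a set $K$ of literals known to occur in $f$, and records $R$ only if all its literals are known to be biform.

Otherwise it picks $y\in R$ with $\bar y\notin K$ and tries to make $y$ false in $p$. There are three outcomes.

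- The assignment becomes negative. Then $y\in t$, and $\{y\}$ can be recorded instead of $R$.
- The evidence for some previously recorded set is spoiled. This proves that $\bar y$ occurs in $f$.
- Neither happens. Then the change to $p$ is kept, along with all the equations.

Each outcome can occur only polynomially many times.

---

**Figure 1: The Algorithm**

$H$ is a list of pairs $\langle p,\mathcal R\rangle$. As a hypothesis, it denotes the disjunction of the functions $h_{\mathcal R}$. The subroutine refine modifies its pair in place.

```
learn-dnf
1. H ← empty list;  K ← ∅
2. v ← equivalence-query(H);  IF the answer is "yes" THEN HALT
3. IF f(v) = 1 THEN append ⟨v, empty list⟩ to H
4. ELSE
   4a. choose ⟨p, ℛ⟩ in H with h_ℛ(v) = 1
   4b. R ← walk(v, p)
   4c. K ← K ∪ R
   4d. refine(⟨p, ℛ⟩, R)
5. GOTO 2

walk(v, p)
1. c ← v
2. WHILE some y ∈ p − c has f(c[y←1]) = 0 DO c ← c[y←1]
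3. RETURN p − c

refine(⟨p, ℛ⟩, R)
1. IF ¬y ∈ K for all y ∈ R THEN append R to ℛ and RETURN
2. choose y ∈ R with ¬y ∉ K;  p′ ← p[y←0]
3. IF f(p′) = 0 THEN append {y} to ℛ
4. ELSE IF f(p′[Q←0]) = 1 for some Q ∈ ℛ THEN K ← K ∪ {¬y}
5. ELSE p ← p′
```

---

## 4 Proofs

We first show that the subroutines preserve an invariant, and then bound the size of the hypothesis. Until the end of the proof of Theorem 1, $f$ has $m$ terms and sensitive width at most $k$. Theorem 3 is proved in the appendix.

### Correctness of walk and refine

**Lemma 1** *If $f(v)=0$ and $f(p)=1$, then walk$(v,p)$ makes $O(n^2)$ membership queries and returns a nonempty set $R\subseteq p-v$ such that $f(p_{R\leftarrow0})=0$ and $R\subseteq C(p_{R\leftarrow0})$.*

**Proof:** The assignment $c$ stays negative. Each step costs at most $n$ queries and removes one literal from $p-c$. At the end $c=p_{R\leftarrow0}$, and $c\ne p$ because $f(p)=1$. The loop stops only when every literal of $R$ is critical at $c$. □

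**Definition 3** *The state $(H,K)$ is* sound *if the following conditions hold.*

1. *$K\subseteq\mathit{lits}(f)$.*
2. *Every pair $\langle p,\mathcal R\rangle$ has $f(p)=1$, and every $Q\in\mathcal R$ satisfies $Q\subseteq p\cap K$ and $f(p_{Q\leftarrow0})=0$.*
3. *If a set $Q$ in some list is not a singleton, then $\bar y\in K$ for all $y\in Q$, and $Q\subseteq C(c)$ for some negative assignment $c$.*
4. *If $\langle p_i,\mathcal R_i\rangle$ precedes $\langle p_j,\mathcal R_j\rangle$ in $H$, then $h_{\mathcal R_i}(p_j)=0$.*

**Lemma 2** *The state is sound throughout learn-dnf.*

**Proof:** The initial state is sound. Enlarging $K$ can affect only condition 1. By Property 4, appending a set to a list preserves condition 4.

Line 3 of learn-dnf preserves soundness because $f(v)=1$ and $H(v)=0$. Line 4c preserves condition 1 by Lemma 1 and Property 1.

Now consider refine. A set appended in line 1 satisfies conditions 2 and 3 by Lemma 1, line 4c of learn-dnf, and the test in line 1. A singleton appended in line 3 satisfies condition 2 because $y\in p\cap K$ and $f(p_{y\leftarrow0})=0$.

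Suppose that line 4 of refine is reached, so that $f(p')=1$ and $\bar y\notin K$. Then no $Q\in\mathcal R$ contains $y$: condition 2 excludes $Q=\{y\}$, and condition 3 excludes larger sets. Hence every $Q\in\mathcal R$ is a subset of $p'$. Moreover, $p'_{Q\leftarrow0}$ is obtained from the negative assignment $p_{Q\leftarrow0}$ by making $\bar y$ true.

If the test in line 4 succeeds for $Q$, then $\bar y\in C(p_{Q\leftarrow0})$. By Property 1, adding $\bar y$ to $K$ preserves condition 1.

If the test fails for every $Q$, then condition 2 holds with $p'$ in place of $p$. Line 5 changes neither $K$ nor any list, so it remains only to check condition 4 against each earlier pair $\langle p_i,\mathcal R_i\rangle$. Since $\bar y\notin K$, condition 2 shows that $\bar y$ lies in no set of $\mathcal R_i$. Property 5 then gives $h_{\mathcal R_i}(p')\le h_{\mathcal R_i}(p)=0$. □

### Size of the hypothesis

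**Lemma 3** *$H$ never contains more than $m$ pairs.*

**Proof:** Fix a moment of the run. For each pair $\langle p_i,\mathcal R_i\rangle$, choose a term $t_i\in f$ satisfied by $p_i$.

Let $Q\in\mathcal R_i$. By condition 2 and Property 2, $|Q\cap t_i|\ge1$. If $Q$ is a singleton, then $|Q\cap t_i|\le k$. Otherwise, conditions 1–3 show that $Q$ consists of biform literals that are all critical at one negative assignment, so again $|Q\cap t_i|\le k$.

By Property 6, $h_{\mathcal R_i}$ accepts every assignment satisfying $t_i$. For $j>i$ it rejects $p_j$, so $t_j\neq t_i$. The chosen terms are therefore distinct. □

**Lemma 4** *No list in $H$ ever contains more than $D$ sets.*

**Proof:** Let $\langle p,\mathcal R\rangle$ be a pair, with $\mathcal R=(Q_1,\dots,Q_s)$ in order of insertion. All the $Q_j$ are subsets of the current $p$. Associate with $Q_j$ a vector $\varphi_j\in\mathrm{GF}(2)^D$. Its coordinates are indexed by the subsets $A\subseteq p$ of size at most $k$, including $\emptyset$, and coordinate $A$ is 1 exactly when $A\subseteq Q_j$.

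When $Q_j$ was appended, the current counterexample $v$ had a witness $\mathcal A$ for the list $(Q_1,\dots,Q_{j-1})$. Discard the members of $\mathcal A$ that are not subsets of $p$; this changes none of the parities. Let $\lambda$ be the linear functional that sums the coordinates in $\mathcal A\cup\{\emptyset\}$. For $i<j$ we have $\lambda(\varphi_i)=1+1=0$.

The set $Q_j$ is contained in the set returned by walk, so it is disjoint from $v$. The members of $\mathcal A$ are nonempty subsets of $v$, so none is a subset of $Q_j$. Thus $\lambda(\varphi_j)=1$.

Each $\varphi_j$ therefore lies outside the span of its predecessors, and $s\le D$. □

### Proof of Theorem 1

The algorithm halts only on the answer "yes", so it suffices to bound its cost. Every iteration that receives a counterexample takes exactly one of the following actions.

- *It creates a pair.* By Lemma 3, this happens at most $m$ times.
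- *It appends a set to a list.* By Lemmas 3 and 4, this happens at most $mD$ times.
- *It adds $\bar y$ to $K$ in line 4 of refine.* Here $y\in K$ already and $\bar y$ is new, so this happens at most $n$ times.
- *It changes some $p$ in line 5 of refine.* Afterwards $\bar y\in p$ and $y\in K$. Changing this variable back would require $y\notin K$, but $K$ never shrinks. So this happens at most $n$ times for each pair.

There are thus at most $m+mD+n+mn+1=O(mD)$ equivalence queries.

The test in line 4 of refine costs at most $D$ membership queries and is reached at most $n+mn$ times. Apart from this test, each iteration makes $O(n^2)$ membership queries. The total is $O(mDn^2)$.

The time for an iteration is dominated by solving at most $m$ linear systems of size at most $D\times D$, and is $O(mD^3)$. The total time is $O(m^2D^4)$. Since $D\le n^k+1$, the theorem follows. □

### Proof of Corollary 1

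In an induced $(k+1)$-spider, the central term has $k+1$ repeated biform literals. It shares them with $k+1$ other terms, and no two of these literals occur in exactly the same terms. Each of conditions 1–3 rules this out. (Under condition 3, two of the literals would come from the same substituted monomial.) So Property 3 applies. Condition 4 says that $|C(c)|\le k$ for every negative $c$. In all four cases the result follows from Theorem 1. □

### Proof of Theorem 2

Suppose that $\mathcal G$ omits the $j$-spider, and put $k=\max(j,1)$. The $(k+1)$-spider has an induced $j$-spider, so no graph in $\mathcal G$ has an induced $(k+1)$-spider. Part 1 follows from Property 3 and Theorem 1.

For part 2, let $f=\{t_1,\dots,t_m\}$ be any DNF formula over $x_1,\dots,x_n$, and let $M\ge\max(m,2)$. Introduce variables $x_{i,j}$ and $w_{i,j}$ for $1\le i\le n$ and $1\le j\le M$. Let $t_j^*$ be $t_j$ with each $x_i$ replaced by $x_{i,j}$. The formula $f^*$ consists of the terms $t_j^*$ and the *link terms*
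$$\{x_{i,j},\bar w_{i,j}\},\qquad\{w_{i,j},\bar x_{i,j+1}\},$$
where the second index is taken cyclically.

Every literal lies in exactly one link term and at most one $t_j^*$. Every link term contains only one $x$-literal. The sharing graph of $f^*$ is therefore a disjoint union of spiders: one centered at each $t_j^*$, and a 0-spider for each remaining link term. Hence $f^*\in\mathrm{DNF}(\mathcal G)$.

All link terms are false exactly when, for each $i$, the $2M$ variables with first index $i$ are equal. For an assignment $a$ to the original variables, let $a^*$ give all these variables the value of $x_i$. Then $f^*(a^*)=f(a)$, and $f^*=1$ at every assignment not of the form $a^*$. So a membership query to $f^*$ can be answered with at most one query to $f$.

Given a hypothesis $H^*$ for $f^*$, present the hypothesis $a\mapsto H^*(a^*)$ for $f$. Either it is correct and we are done, or a counterexample $a$ supplies the counterexample $a^*$.

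Since $m$ is unknown, try $M=2,3,\dots$ in turn. Stop each simulation at the learner's time bound for $2nM$ variables and $(2n+1)M$ terms. The procedure succeeds no later than $M=\max(m,2)$. □

Any two negative assignments of $f^*$ differ in at least four variables, so every positive assignment has at most one negative neighbor. Condition 4 of Corollary 1 therefore cannot be reversed: exchanging "positive" and "negative" gives a class as hard as general DNF, already for $k=1$.

## Appendix

We prove Theorem 3 using the following theorem of Zuckerman [20]: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor of $N^{1-\varepsilon}$.

Let $G=(V,E)$ have $N$ vertices and chromatic number $\chi$, and let $r$ be a positive integer. Introduce variables $x^i_u$ and $z^i_u$ for $1\le i\le r$ and $u\in V$. The *forbidden pairs* are:

- $(x^i_u,x^i_v)$ for distinct $u$ and $v$;
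- $(x^i_u,z^i_v)$ for distinct nonadjacent $u$ and $v$.

For each forbidden pair $\pi=(\alpha,\beta)$, introduce a variable $w_\pi$ and two *guard terms*, $\{\alpha,\bar w_\pi\}$ and $\{w_\pi,\beta\}$. Let $B$ be the disjunction of all guard terms. When $B=0$, no forbidden pair has both members true. Define
$$g=\bigvee_{i,u}(x^i_u\wedge z^i_u),\qquad f_G=B\vee\neg g.$$
The function $f_G$ has at most $2r(N+N^2)$ variables and can be evaluated in polynomial time from $G$.

**Lemma 5** *The function $f_G$ has a DNF formula with sensitive width at most 1 and at most $4rN^2+(\chi+1)^r$ terms.*

**Proof:** Let $I_1,\dots,I_\chi$ be the classes of an optimal coloring, and let $I_0=\emptyset$. For each $J=(j_1,\dots,j_r)\in\{0,\dots,\chi\}^r$, define
$$T_J=\bigcup_{i=1}^r\Big(\{\bar x^i_u:u\notin I_{j_i}\}\cup\{\bar z^i_u:u\in I_{j_i}\}\Big).$$
Our formula consists of the guard terms and all the $T_J$.

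For every $(i,u)$, the term $T_J$ contains exactly one of $\bar x^i_u$ and $\bar z^i_u$. Hence it implies $\neg g$.

Conversely, take an assignment with $B=g=0$. For each $i$, at most one $x^i_u$ is true. If none is, let $j_i=0$. If $x^i_u$ is true, let $j_i$ be the color of $u$. In this case $z^i_u=0$ because $g=0$, and $z^i_v=0$ for every other $v\in I_{j_i}$ because $(x^i_u,z^i_v)$ is forbidden. The assignment thus satisfies $T_J$, and the formula computes $f_G$.

Now let $f_G(c)=0$, so that $B(c)=0$ and $g(c)=1$. The $w$-literal of a guard term occurs in no other term. If it is critical, Property 1 shows that the other literal of that term is true, and hence not critical. So each guard term has at most one critical literal.

Fix $(i,u)$ with $x^i_u$ and $z^i_u$ both true in $c$. Making a literal of $T_J$ true sets an $x$- or $z$-variable to 0, which cannot satisfy a guard term. Such a literal is therefore critical only if this change falsifies $g$, so it must be $\bar x^i_u$ or $\bar z^i_u$. The term $T_J$ contains only one of these. □

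Next we define $(r+1)N^r$ *test points*. For $\mathbf u=(u_1,\dots,u_r)\in V^r$, define the assignment $a(\mathbf u)$ by:

- $x^i_v=1$ exactly when $v=u_i$;
- $z^i_v=1$ exactly when $v$ is adjacent to $u_i$;
- $w_{(\alpha,\beta)}$ has the same value as $\alpha$.

Let $a(\mathbf u,i)$ be obtained from $a(\mathbf u)$ by changing $z^i_{u_i}$ to 1. At each of these points $w_{(\alpha,\beta)}=\alpha$ and no forbidden pair has both members true, so $B=0$. It follows that $f_G(a(\mathbf u))=1$ and $f_G(a(\mathbf u,i))=0$.

**Lemma 6** *Fix $r$. Given a DNF formula $H$ with $M$ terms that agrees with $f_G$ on all test points, one can color $G$ with at most $M^{1/r}\ln N+1$ colors in polynomial time.*

**Proof:** For a term $s\in H$, let
$$A_i(s)=\{u_i: \mathbf u\in V^r \text{ and } a(\mathbf u)\text{ satisfies }s\}.$$
We claim that $A_i(s)$ is an independent set. Suppose that $a(\mathbf u)$ and $a(\mathbf v)$ both satisfy $s$, with $u_i$ adjacent to $v_i$. The variable $z^i_{u_i}$ is 0 in the first assignment and 1 in the second, so it does not occur in $s$. Then $a(\mathbf u,i)$ also satisfies $s$, contradicting $H(a(\mathbf u,i))=0$.

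Since $H$ accepts every $a(\mathbf u)$, the $M$ products $A_1(s)\times\dots\times A_r(s)$ cover $V^r$. For any nonempty $W\subseteq V$, one of them contains at least $|W|^r/M$ points of $W^r$. Hence some $A_i(s)$ contains at least $|W|/M^{1/r}$ vertices of $W$.

Repeatedly let $W$ be the set of uncolored vertices, and give a new color to a largest set of the form $A_i(s)\cap W$. After $q$ rounds at most $N\exp(-q/M^{1/r})$ vertices remain, which gives the bound. □

**Proof of Theorem 3:** Suppose that some algorithm with DNF hypotheses learns formulas of sensitive width at most 1 in time $(n+m)^d$, for a positive integer $d$. Put $r=12d$. Graphs of bounded size can be colored optimally, so assume that $N$ is large.

Simulate the learner on $f_G$ for at most $N^{3d}$ steps. Answer membership queries by evaluating $f_G$. Answer each equivalence query with a test point on which the hypothesis errs. If there is no such point, stop and color $G$ by Lemma 6. If the simulation ends without such a hypothesis, give every vertex its own color. This procedure takes polynomial time.

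If Lemma 6 is applied, then $M\le N^{3d}$. The coloring then uses at most $N^{1/4}\ln N+1\le\sqrt N$ colors.

If $\chi\le N^{1/r}$, then $(\chi+1)^r\le2^rN$, so the formula of Lemma 5 has $n+m\le N^3$. All our answers are legal for this target. The learner therefore presents a correct hypothesis within $N^{3d}$ steps unless we have already stopped it. In either event Lemma 6 is applied.

Consequently, $N$ colors are used only when $\chi>N^{1/r}$. The procedure always approximates $\chi$ within a factor of $N^{1-1/r}$, and so P = NP. □
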